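# On the Exact Minimax Regret for Loss Functions with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential decision with expert advice is studied for an arbitrary bounded loss function whose dependence on past actions is summable. The minimax regret $R(n,N)$ against $N$ experts on individual sequences of length $n$ is determined, including its leading constant. Unless the regret is bounded in both $n$ and $N$,

$$R(n,N)=(1+o(1))\inf_{\eta>0}\Big[\frac{\ln N}{\eta}+n\,\delta(\eta)\Big]$$

as $N\to\infty$, uniformly over all $n\ge\log_2N$. Here $\delta(\eta)$ is a per-symbol mixability gap that depends only on the loss. The formula covers constant regret, square-root regret, all intermediate rates, and exponentially large expert sets. Its proof rests on a second result, valid for every $N$: up to absolute constants and a switching term, $R(n,N)$ equals $\log_2N$ times the regret against *two* experts over $n/\log_2N$ observations. For finite alphabets and a finite memory window, the regret is shown to be either bounded or of order $\sqrt{n\ln N}$. For binary prediction with switching cost $c$, the formula gives $\sqrt{(1+2c)(n/2)\ln N}$.

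*Index Terms:* Sequential decision, loss functions with memory, expert advice, minimax regret, mixability, switching costs.

## 1 Introduction

At each time $t$, a decision maker chooses an action $b_t\in B$, sees an observation $x_t\in A$, and pays

$$\ell(b_t,b_{t-1},b_{t-2},\ldots;x_t)\in[0,1].$$

All actions at times $t\le0$ equal a fixed $b_0$. Let $v_j$ be the largest change in $\ell$ that can be produced by altering actions other than the $j$ most recent ones. We assume throughout that

$$M\triangleq\sum_{j\ge1}v_j<\infty .$$

If $\ell$ depends on a *window* $b_{t-m},\ldots,b_t$, then $M\le m$. Thus, after rescaling, the model includes the switching costs, the inverse filtering loss (with bounded signals), and the windowed prefetching loss discussed by Merhav, Ordentlich, Seroussi, and Weinberger [1].

Write $\mathcal L_b(s,u]$ for the loss of an action sequence $b$ at times $s+1,\ldots,u$, and let $\mathcal L_b=\mathcal L_b(0,n]$. Memory will enter only through the implication

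$$b_t=b'_t\ \text{ for } s<t\le u\quad\Longrightarrow\quad\big|\mathcal L_b(s,u]-\mathcal L_{b'}(s,u]\big|\le M. \tag{1}$$

There are $N$ experts, each of which announces an action at every time. The loss $\mathcal L_i$ of expert $i$ is computed from its own actions. The observations and the advice are arbitrary individual sequences, and together form the *data*. An on-line strategy chooses $b_t$, possibly at random, from $x^{t-1}$ and the advice through time $t$. Denoting its expected loss by $\bar{\mathcal L}$, the minimax regret is

$$R(n,N)=\min_{\text{strategy}}\ \max_{\text{data}}\ \Big(\bar{\mathcal L}-\min_i\mathcal L_i\Big).$$

We take $A$ and $B$ to be finite. No constant in Theorems 1 and 2 depends on their sizes. These theorems therefore extend to continuous losses on compact metric spaces, since a fine quantization changes $\ell$ by a uniformly small amount and does not increase $M$. We write $\log$ for $\log_2$.

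The problem was posed in [1], where exponential weighting over blocks was shown to give regret $O(n^{2/3}(\ln N)^{1/3})$. Strategies that rarely change experts later reduced this to $O(\sqrt{n\ln N})$ [2, 3, 4]. Further bounds are known for convex losses with memory [5, 6], including logarithmic ones under curvature assumptions [5, 7]. For linear control, a converse up to a system-dependent factor appears in [8]. These results concern the worst case within a family of losses. They do not say what the regret is for a *given* loss.

For memoryless losses, that question has classical answers in two regimes. Mixable losses have regret $(\ln N)/\eta^*$, where $\eta^*$ is Vovk's mixability constant [9, 10, 11]. The absolute loss has regret asymptotic to $\sqrt{(n/2)\ln N}$ [12]. In a third regime, where $N$ is exponential in $n$, competitive prediction is related to rate-distortion theory [13].

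We answer the question for every loss with $M<\infty$, in all regimes at once. Theorem 2 shows that the regret is given to first order by a Legendre-type transform of one function $\delta(\eta)$. Like the capacity of a channel with memory, $\delta$ is defined by a limit, and a game of length $T$ determines it within $2M/T$. For $M=0$ it is a single-letter quantity. Even in that case, we know of no earlier statement that gives the constant for all bounded losses uniformly in $n$.

The difficulty is the lower bound. The usual converse concatenates independent blocks of fixed length and applies a limit theorem. With memory, each junction may cost $2M$, while the entire regret may be only of order $\ln N$. We can therefore afford only $o(\ln N)$ blocks, however large $n$ is, and we need to control fluctuations inside arbitrarily long blocks. This control comes from an exponential inequality for Bayes strategies (Lemma 2), in which the two-expert regret replaces the range of the loss.

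Section 2 proves that inequality and the reduction to two experts. Section 3 establishes the exact formula. Section 4 classifies the finite losses considered in [1] and evaluates the constant for switching costs.

## 2 Reduction to two experts

**General Approach.** We use the minimax theorem to pass from individual sequences to random data (cf. [14]). Given a distribution $Q$ on the data, a *Bayes strategy* $\beta$ is a deterministic on-line strategy that minimizes $E_Q\mathcal L_\beta$. A randomized strategy is a mixture of finitely many deterministic ones. Hence, for any function $f$ of the data,

$$\min_{\text{strategy}}\ \max_{\text{data}}\ (\bar{\mathcal L}-f)=\max_Q\ E_Q[\mathcal L_\beta-f], \tag{2}$$

where $\beta$ is Bayes for $Q$.

The *fresh* loss $\mathcal L^\circ_b(s,u]$ is the loss on $(s,u]$ computed with all actions up to time $s$ replaced by $b_0$. By (1), it is within $M$ of $\mathcal L_b(s,u]$.

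Clearly, $R(n,N)$ is nondecreasing in $N$. Also $R(n,1)=0$, since a single expert can be copied and may be optimal in hindsight.

**Lemma 1** *For all positive integers $n,n',N,N'$,*

$$R(n,NN')\le R(n,N)+R(n,N'), \tag{3}$$

$$R(n+n',NN')\ge R(n,N)+R(n',N')-2M. \tag{4}$$

*Proof:* For (3), divide the experts into $N'$ groups of size $N$, and run a minimax strategy on each group. Feed the resulting actions to an independently randomized minimax strategy for $N'$ experts. The bound follows because the expectation of a minimum is at most the minimum of the expectations.

For (4), concatenate independent data drawn from maximizing distributions in (2) for the two games. Expert $(i,i')$ follows $i$ in the first part and $i'$ in the second. If fresh losses are used in the second part, every strategy has expected regret at least $R(n,N)+R(n',N')$. Returning to true losses changes the loss of the strategy, and that of each expert, by at most $M$. $\square$

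Define

$$\rho(T)\triangleq R(T,2)+M+1 .$$

The next lemma says that, over $T$ steps, a Bayes strategy is rarely beaten by much more than $\rho(T)$. Otherwise it could be improved by combining it with its competitor. A stopping argument in the manner of the John–Nirenberg inequality [15] turns this observation into an exponential bound.

**Lemma 2** *Let $Q$ be a distribution on data of length $n$, with any number of experts, and let $\beta$ be Bayes for $Q$. Let $T\ge1$, $\rho=\rho(T)$, and $0<\theta\le1/(200\rho)$. Then every on-line strategy $b$ satisfies*

$$E_Q\exp\{\theta(\mathcal L_\beta-\bar{\mathcal L}_b)\}\le\exp\{5000\,\theta^2\rho^2\lceil n/T\rceil\}. \tag{5}$$

*Proof:* By Jensen's inequality, we may assume that $b$ is deterministic. Let $\mathcal F_t$ be generated by $x^t$ and the advice through time $t+1$. Histories of probability zero are ignored.

Let $J_t(b)$ be the least conditional expected loss on $(t,n]$, given $\mathcal F_t$, among on-line continuations of $b_1,\ldots,b_t$. By (1), $|J_t(\beta)-J_t(b)|\le M$. Put

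$$Y_t=\big[\mathcal L_\beta(0,t]+J_t(\beta)\big]-\big[\mathcal L_b(0,t]+J_t(b)\big].$$

Since $\beta$ is optimal, the first bracket is the martingale $E[\mathcal L_\beta|\mathcal F_t]$. The second bracket is a submartingale, since playing $b_{t+1}$ and then continuing optimally is one of the continuations allowed in $J_t(b)$. Thus $Y$ is a supermartingale, with

$$Y_0=0,\qquad Y_n=\mathcal L_\beta-\mathcal L_b,\qquad |Y_t-Y_{t-1}|\le1+2M\le2\rho .$$

Fix $s<u\le\min(s+T,n)$ and a stopping time $\tau$ with $s<\tau\le u$. We first show that

$$E[(Y_\tau-Y_s)^+\,|\,\mathcal F_s]\le8\rho. \tag{6}$$

Let $\Delta=\mathcal L_\beta(s,\tau]-\mathcal L_b(s,\tau]$. Let $b'$ follow $b$ on $(s,\tau]$ and $\beta$ on $(\tau,u]$. This is an on-line rule, because $\{\tau\ge t\}\in\mathcal F_{t-1}$. By (1),

$$\mathcal L^\circ_\beta(s,u]\le\mathcal L_\beta(s,u]+M,\qquad \mathcal L^\circ_{b'}(s,u]\le\mathcal L_\beta(s,u]-\Delta+2M .$$

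The smaller of these two fresh losses is therefore at most $\mathcal L_\beta(s,u]-\Delta^++2M$.

Now modify $\beta$ on $(s,u]$ only, by running there a minimax strategy for the two experts $\beta$ and $b'$. Each of the junctions at $s$ and $u$ costs at most $M$. For all data, the expected loss of the modified strategy is at most

$$\mathcal L_\beta-\Delta^++R(u-s,2)+4M .$$

This strategy cannot improve on $\beta$ conditionally on $\mathcal F_s$. Moreover, $R(u-s,2)\le R(T,2)+2M$ by (4). Hence $E[\Delta^+|\mathcal F_s]\le R(T,2)+6M$. Since $Y_\tau-Y_s\le\Delta+2M$, inequality (6) follows.

Next, let $y=50\theta\rho\le1/4$. For fixed $u$, we prove by backward induction on $s\ge\max(u-T,0)$ that

$$E[e^{\theta(Y_u-Y_s)}\,|\,\mathcal F_s]\le1+2y^2. \tag{7}$$

The case $s=u$ is immediate. For $s<u$, condition on an atom of $\mathcal F_s$. Let $\tau$ be the first $t\in(s,u]$ with $|Y_t-Y_s|\ge48\rho$, or $u$ if there is none. Set $Z=Y_\tau-Y_s$, and let $I$ be the indicator of $\{|Z|\ge48\rho\}$. Then $|Z|\le50\rho$ and $EZ\le0$. Hoeffding's lemma [16] gives

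$$Ee^{\theta Z}\le\exp\{\theta EZ+y^2/2\}.$$

If $I=0$ then $\tau=u$. Applying the induction hypothesis at time $\tau$, we bound the left-hand side of (7) by

$$E[e^{\theta Z}(1+2y^2I)]. \tag{8}$$

If $EI\le1/2$, then (8) is at most

$$e^{y^2/2}+y^2e^{1/4}\le1+2y^2 .$$

If $EI>1/2$, then (6) yields

$$EZ=2EZ^+-E|Z|\le16\rho-24\rho=-8\rho .$$

In that case $Ee^{\theta Z}\le\exp\{-y/8+y^2/2\}\le1$, and (8) is again at most $1+2y^2$. This proves (7).

Applying (7) successively to $\lceil n/T\rceil$ blocks, with $2y^2=5000\,\theta^2\rho^2$, gives (5). $\square$

**Theorem 1** *Let $N\ge2$, $K=\lfloor\log N\rfloor\le n$, and $T=\lfloor n/K\rfloor$. Then*

$$K\,[R(T,2)-2M]\ \le\ R(n,N)\ \le\ 330\,K\,[R(T,2)+M+1]. \tag{9}$$

*Proof:* For the lower bound, apply (4) to $K$ blocks of length $T$ with two experts each, and to the remaining time, if any, with one expert.

For the upper bound, let $Q$ be arbitrary. By Jensen's inequality,

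$$E_Q\max_i(\mathcal L_\beta-\mathcal L_i)\le\frac1\theta\ln\sum_iE_Q\,e^{\theta(\mathcal L_\beta-\mathcal L_i)} .$$

Following expert $i$ is an on-line strategy. Thus (2) and Lemma 2 give, for *any* block length $T$ and any $0<\theta\le1/(200\rho(T))$,

$$R(n,N)\le\frac{\ln N}{\theta}+5000\,\theta\,\rho(T)^2\lceil n/T\rceil. \tag{10}$$

For the stated $T$, we have $\lceil n/T\rceil\le2K$ and $\ln N\le2K\ln2$. Taking $\theta=1/(200\rho(T))$ gives the constant $400\ln2+50<330$. $\square$

**Discussion.** Iterating (3) bounds $R(n,N)$ by about $K\,R(n,2)$. Theorem 1 shortens the horizon to $n/K$, and this is what makes the bound two-sided. For example, a two-expert regret of order $n^\alpha$, $\alpha>0$, forces an $N$-expert regret of order $n^\alpha(\ln N)^{1-\alpha}$ whenever $n/\ln N$ is large. The two-expert strategy is used as a black box.

Lemma 2 also applies in the probabilistic setting. Suppose that the observations are drawn from $P$, and that we act optimally for $Q$. The inequality $E_Pf\le D(P\|Q)+\ln E_Qe^f$ bounds the excess expected loss by the right-hand side of (10), with $D(P\|Q)$ in place of $\ln N$. A universal code therefore yields a universal decision scheme for every loss with summable memory. The corresponding memoryless reduction, through Pinsker's inequality, is described in [17].

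## 3 The exact minimax regret

**The Mixability Gap.** For a probability vector $w$ on the experts and $\eta>0$, define the *mix loss*

$$\Lambda_\eta=-\frac1\eta\ln\sum_iw_ie^{-\eta\mathcal L_i}.$$

This is the quantity tracked by Vovk's aggregating strategy [9]; the terminology is from [18]. Define

$$G_n(\eta)=\sup_{N,\,w}\ \min_{\text{strategy}}\ \max_{\text{data}}\ (\bar{\mathcal L}-\Lambda_\eta),$$

where the data have length $n$ and the strategy knows $w$. We have $0\le G_n(\eta)\le n$, and $G_n$ is nondecreasing in $\eta$.

**Lemma 3** *The limit $\delta(\eta)=\lim_{n}G_n(\eta)/n$ exists, and for every $n$,*

$$|G_n(\eta)-n\,\delta(\eta)|\le2M. \tag{11}$$

*Proof:* Split a horizon $n+n'$ into two parts. The total mix loss is that of the first part under $w$, plus that of the second part under the weights $w_i'\propto w_ie^{-\eta\mathcal L_i(0,n]}$. Play optimally in each part, using fresh losses in the second. By (1),

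$$G_{n+n'}\le G_n+G_{n'}+2M .$$

Conversely, repeat the construction used for (4), with product weights. Under fresh losses, the mix losses of the two parts add. Hence

$$G_{n+n'}\ge G_n+G_{n'}-2M .$$

Fekete's lemma, applied to $G_n+2M$ and $G_n-2M$, completes the proof. $\square$

Let

$$U(n,N)\triangleq\inf_{\eta>0}\Big[\frac{\ln N}{\eta}+n\,\delta(\eta)\Big].$$

Our main result is that this quantity is the minimax regret, with an error estimate that is uniform over loss functions.

**Theorem 2** *There are absolute constants $C$ and $N_0$ such that, for every loss function with $M<\infty$, every $N\ge N_0$, and every $n\ge\log N$,*

$$-2M\ \le\ U(n,N)-R(n,N)\ \le\ \frac{C\log\log N}{(\log N)^{1/4}}\,\big[R(n,N)+(M+1)\log N\big]. \tag{12}$$

*Proof:* For uniform $w$, we have $\Lambda_\eta\le\min_i\mathcal L_i+(\ln N)/\eta$. Thus $R(n,N)\le(\ln N)/\eta+G_n(\eta)$, and the left inequality follows from (11).

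For the right inequality we must exhibit a good $\eta$. We first bound the regret on one long block by an affine function of the logarithm of the number of experts. We then show that the slope of this function provides $\eta$, and that its intercept essentially bounds the gap on that block.

All $O(\cdot)$ terms below have absolute constants. Set

$$K=\lfloor\log N\rfloor,\qquad k=\lfloor\sqrt K\rfloor,\qquad a=\lceil K^{3/4}\rceil,\qquad d=\frac{K-a}{k},$$

$$T=\lfloor n/k\rfloor,\qquad T_0=\lfloor n/K\rfloor,\qquad\rho=\rho(T_0),\qquad s=\frac{R(n,N)}{K}+3(M+1).$$

For $N_0$ large, $1\le d<a$ and $d$ is of order $\sqrt K$. Also $\lceil T/T_0\rceil=O(\sqrt K)$. The lower bound in (9) gives $\rho\le s$. It suffices to prove

$$U(n,N)\le R(n,N)+O(sK^{3/4}\log K). \tag{13}$$

*Step 1: An affine bound on the block regret.* For integers $D\ge0$, let $r(D)=R(T,2^D)$. Let $\hat r$ be the least concave majorant on $[0,a]$ of the values $r(0),\ldots,r(a)$, and put $v=\hat r(d)$. There are integers $0\le D_1\le D_2\le a$ and $p\in[0,1]$ with

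$$d=(1-p)D_1+pD_2,\qquad v=(1-p)\,r(D_1)+p\,r(D_2).$$

Take $k$ blocks of length $T$. Use $2^{D_2}$ experts on $\lceil pk\rceil$ of them and $2^{D_1}$ experts on the others. The product of these numbers is at most $2^{kd+a}=2^K$. Since $r$ is nondecreasing, (4) gives

$$kv\le R(n,N)+2kM. \tag{14}$$

In particular, $v=O(s\sqrt K)$.

Let $c+\lambda_1D$ be a supporting line of $\hat r$ at $d$. Since $\hat r$ is nondecreasing and $r(0)=0$, both $c$ and $\lambda_1$ are nonnegative. Also $c+\lambda_1d=v$. Put $\lambda_2=\lambda_1+v/a$. Then $\lambda_2=O(s)$ and

$$r(a)\le c+\lambda_1a\le\lambda_2a .$$

Write an arbitrary $D$ as $ha+D'$, with integers $h\ge0$ and $0\le D'<a$. By (3), $r(D)\le h\,r(a)+r(D')$. Therefore

$$r(D)\le c+\lambda_2D\qquad\text{for all } D\ge0. \tag{15}$$

Furthermore, by (14),

$$kc+\lambda_2K=kv+\lambda_1a+\frac{vK}{a}\le R(n,N)+O(sK^{3/4}). \tag{16}$$

*Step 2: From the best expert to the mix loss.* Consider horizon $T$, any finite set of experts with weights $w$, and any distribution $Q$ on the data. Let $\beta$ be Bayes for $Q$. We work with quantiles of the experts' losses, as in [19]. For $D\ge1$, let $q_D$ be the smallest number such that the experts with $\mathcal L_i\le q_D$ have total weight at least $2^{-D}$. It is a function of the data.

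Let $j=\lceil\log K\rceil$. Define an on-line strategy $\sigma_D$ as follows. Draw $2^{D+j}-1$ experts independently from $w$, add $\beta$ as one more expert, and run a minimax strategy on this set.

For fixed data, the probability that no sampled expert has loss at most $q_D$ is at most

$$(1-2^{-D})^{2^{D+j}-1}\le e^{1-K}\le1/K .$$

Even in that event, the set contains $\beta$. Writing $W_D=\mathcal L_\beta-\bar{\mathcal L}_{\sigma_D}$, we obtain, for all data,

$$(1-1/K)(\mathcal L_\beta-q_D)^+\le r(D+j)+W_D. \tag{17}$$

We now control all the $W_D$ simultaneously. Let $\theta=1/(200\rho\sqrt k)$ and

$$W=\frac1\theta\ln\sum_{D\ge1}\frac{e^{\theta W_D}}{(D+1)^2}.$$

Apply Lemma 2 with horizon $T$ and block length $T_0$. Since $\sum_{D\ge1}(D+1)^{-2}<1$, Jensen's inequality gives

$$E_QW\le5000\,\theta\rho^2\lceil T/T_0\rceil=O(sK^{1/4}). \tag{18}$$

By the definition of $W$, and since $\ln(D+1)\le\ln k+D/k$,

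$$W_D\le W+\frac2\theta\ln(D+1)\le W+400\rho\sqrt k\,\ln k+\frac{400\rho}{\sqrt k}\,D .$$

Combining this with (15) and (17) yields

$$\mathcal L_\beta-q_D\le X+\lambda_3D\qquad\text{for all } D\ge1, \tag{19}$$

where

$$X=\frac{c+\lambda_2j+W+400\rho\sqrt k\,\ln k}{1-1/K},\qquad\lambda_3=\frac{\lambda_2+400\rho/\sqrt k}{1-1/K}.$$

Choose $\lambda=(1+1/K)\lambda_3$ and $\eta=(\ln2)/\lambda$. This choice depends on neither $w$ nor $Q$, and

$$\lambda=\lambda_2+O(sK^{-1/4}). \tag{20}$$

Arrange the experts along $(0,1]$ in increasing order of loss, giving expert $i$ an interval of length $w_i$. On $(2^{-D},2^{-D+1}]$ the loss is at least $q_D$. Hence, by (19),

$$\sum_iw_i\,2^{(\mathcal L_\beta-\mathcal L_i)/\lambda}\le\sum_{D\ge1}2^{-D}\,2^{(X+\lambda_3D)/\lambda}=2^{X/\lambda}\sum_{D\ge1}2^{-D/(K+1)}\le2K\cdot2^{X/\lambda}.$$

Equivalently,

$$\mathcal L_\beta-\Lambda_\eta\le X+\lambda\log(2K).$$

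Take expectations, using (18) and $c\le v=O(s\sqrt K)$. As $w$ and $Q$ were arbitrary, (2) gives

$$G_T(\eta)\le c+O(sK^{1/4}\log K). \tag{21}$$

*Step 3: Conclusion.* We have $n\le kT+k$, $\delta(\eta)\le1$, and $\log N\le K+1$. By (11), (20), and (21),

$$\begin{aligned}U(n,N)&\le\lambda(K+1)+k\,[G_T(\eta)+2M]+k\\&\le\lambda_2K+kc+O(sK^{3/4}\log K).\end{aligned}$$

Together with (16), this proves (13). $\square$

Call a loss *trivial* if $R(n,N)\le2M$ for all $n$ and $N$. For such a loss, an on-line strategy comes within $2M$ of the best action sequence in hindsight, since all $|B|^n$ sequences may be used as experts.

**Corollary 1** *For every nontrivial loss function with $M<\infty$,*

$$\lim_{N\to\infty}\ \sup_{n\ge\log N}\ \left|\frac{R(n,N)}{U(n,N)}-1\right|=0 .$$

*Proof:* Choose $n_1,N_1$ with $\epsilon=R(n_1,N_1)-2M>0$. By (4),

$$R(n,N)\ge\epsilon\,\min\left\{\Big\lfloor\frac{n}{n_1}\Big\rfloor,\ \Big\lfloor\frac{\log N}{\log N_1}\Big\rfloor\right\}. \tag{22}$$

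For large $N$ and all $n\ge\log N$, this is at least a positive constant times $\log N$. Now divide (12) by $R(n,N)$. $\square$

**Discussion.** For $M=0$, Lemma 3 gives $\delta=G_1$. For the binary Hamming loss, $\delta(\eta)\sim\eta/8$ as $\eta\to0$, which recovers the constant of [12]. For any nontrivial loss, with or without memory, let $\eta^*$ be the supremum of the $\eta$ for which $\delta(\eta)=0$, assuming that there is one. Then $U(n,N)\sim(\ln N)/\eta^*$ as $n/\ln N\to\infty$, which extends the constant-regret results of [10, 11].

The limit in $N$ cannot be dropped from Corollary 1. For the Hamming loss, $R(n,2)\sim\sqrt{n/(2\pi)}$, whereas $U(n,2)\sim\sqrt{(n/2)\ln2}$.

The theorem also shows how to make the block scheme of [1] optimal. Keep its exponential weights, updated every $T$ steps. Within a block, instead of following one sampled expert, run an optimal strategy for the game that defines $G_T(\eta)$, with the current weights. By (1) and (11), the regret is at most

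$$\frac{\ln N}{\eta}+n\,\delta(\eta)+4M\lceil n/T\rceil .$$

With $o(\ln N)$ blocks and a suitable $\eta$, this scheme is asymptotically minimax for every nontrivial loss. It uses knowledge of $n$, and we make no claim that the block strategy can be computed efficiently in general.

## 4 Finite alphabets and finite windows

We now specialize to finite $A$ and $B$ and a loss that depends on a window $b_{t-m},\ldots,b_t$, the main setting of [1]. Constants in this section may depend on $\ell$. For memoryless losses, the following dichotomy is contained in the classification of finite games [20]. With memory, the lower bound requires two policies that are exactly tied in a Markov decision process but whose losses fluctuate differently.

**Theorem 3** *Every loss with finite alphabets and a finite window is either trivial, or satisfies*

$$c_1\sqrt{n\ln N}\le R(n,N)\le c_2\sqrt{n\ln N}$$

*for all $N\ge2$ and $n\ge c_3\ln N$, where $c_1,c_2,c_3$ are positive constants.*

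*Proof:* The upper bound is known [2, 3, 4], and also follows from (10) with $T=1$. By Theorem 1, it remains to show that a nontrivial loss has $R(n,2)=\Omega(\sqrt n)$.

By (22), there are $T\ge m$ and $N$ with $R(T,N)>3M$. Consequently:

(∗) Every deterministic on-line strategy that ignores the advice loses more than $3M$ to the best action sequence on some word $y\in A^T$.

Draw successive blocks $y\in A^T$ independently from a distribution $\pi$ in the open simplex $\Pi$. Consider the Markov decision process whose state $z\in B^m$ lists the last $m$ actions. A decision is a deterministic on-line strategy $\beta$ for one block, without advice. Let $C(z,\beta,y)$ be the block loss. Since $T\ge m$, the next state $\phi(\beta,y)$ does not depend on $z$. Define

$$(\mathcal Bh)(z)=\min_\beta E_\pi\big[C(z,\beta,y)+h(\phi(\beta,y))\big].$$

By (1), the values of $\mathcal Bh$ lie within $M$ of one another. Brouwer's theorem, applied to $h\mapsto\mathcal Bh-\min_z(\mathcal Bh)(z)$, gives a solution of

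$$g(\pi)+h=\mathcal Bh,\qquad0\le h\le M. \tag{23}$$

Thus every on-line strategy has expected loss at least $kg(\pi)-M$ over $k$ blocks.

A *machine* $\sigma$ is a stationary policy $z\mapsto\sigma(z)$ restricted to one of its closed communicating classes. There are finitely many machines, and their classes are the same for all $\pi\in\Pi$. The stationary cost $g_\sigma(\pi)$ is continuous in $\pi$.

By (23), $g_\sigma(\pi)\ge g(\pi)$. Equality holds exactly when $\sigma$ attains the minimum in $\mathcal Bh$ throughout its class, and some machine does so. Hence $g=\min_\sigma g_\sigma$, and the relatively closed sets $\Pi_\sigma=\{\pi:g_\sigma(\pi)=g(\pi)\}$ cover $\Pi$.

No $\Pi_\sigma$ equals $\Pi$. Otherwise, for a state $z$ of $\sigma$, we would have

$$E_\pi C(z,\sigma(z),y)\le E_\pi C(z,\beta,y)+M$$

for all $\beta$ and $\pi$. Letting $\pi$ tend to a point mass gives the same inequality for each $y$. Passing to fresh losses costs a further $2M$, which contradicts (∗).

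Since $\Pi$ is connected, there must therefore be machines $\sigma,\sigma'$ with $g_\sigma\not\equiv g_{\sigma'}$ and a distribution $\pi\in\Pi_\sigma\cap\Pi_{\sigma'}$. Draw the blocks from this $\pi$, and use the two machines as experts. Start them from a pair of states in a closed communicating class of their joint chain. Their advice is a function of past observations, so it gives the decision maker no additional information. By (23) and (1), each expert has expected loss at most $kg(\pi)+2M$.

The difference of their block losses has stationary mean zero. Solving the Poisson equation of the joint chain gives a function $f$ such that

$$\xi=C(z,\sigma(z),y)-C(z',\sigma'(z'),y)+f(\text{next pair})-f(z,z')$$

has conditional mean zero at every pair $(z,z')$ of the class. If $\xi$ vanished identically, the two stationary costs would agree on all of $\Pi$. So it does not.

The sum $S_k$ of $k$ successive values of $\xi$ is then a martingale with bounded increments and $ES_k^2=\Omega(k)$. Since $ES_k^4=O(k^2)$, Hölder's inequality gives $E|S_k|=\Omega(\sqrt k)$. The experts' losses differ by $S_k+O(1)$, so the better one has expected loss at most $kg(\pi)-\Omega(\sqrt k)$. Thus $R(kT,2)=\Omega(\sqrt k)$, and (4) covers the remaining horizons. $\square$

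We close by evaluating the exact formula for a switching cost.

**Example 1.** Let $A=B=\{0,1\}$, $c>0$, and

$$\ell=\mathbf 1\{b_t\ne x_t\}+c\,\mathbf 1\{b_t\ne b_{t-1}\}.$$

Both $R$ and $U$ scale linearly with the loss, so the range $[0,1+c]$ causes no difficulty. We show that

$$\delta(\eta)=\frac{(1+2c)\,\eta}{8}+o(\eta),\qquad\eta\to0. \tag{24}$$

Since $\delta$ is nondecreasing, Corollary 1 then gives

$$R(n,N)\sim\sqrt{(1+2c)\,\frac n2\,\ln N}$$

whenever $N\to\infty$ and $n/\ln N\to\infty$, at any relative rates.

*Upper bound.* For $b\in\{0,1\}$, let $F_b$ be the current mix loss, computed after charging an extra $c$ to every expert whose current action is not $b$. Then $|F_0-F_1|\le c$. Play 1 with probability

$$p=\frac12+\frac{F_0-F_1}{2c},$$

and couple successive actions so that the probability of a switch is the absolute change in $p$. This is the linear rule for two-point task systems (see [21]), applied to mix losses. We compare its cost with the increase in $\Psi=(F_0+F_1)/2$, which is always within $c$ of the mix loss.

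When new advice arrives and the experts pay for their switches, neither $F_b$ decreases. The cost $|\Delta F_0-\Delta F_1|/2$ of updating $p$ is therefore at most $\Delta\Psi$.

Now suppose that $x_t=0$; the other case is symmetric. Let $u$ be the normalized exponential weight of the experts playing 1. Then $\Delta F_1\ge\Delta F_0$. The prediction loss plus the cost of updating $p$ exceeds $\Delta\Psi$ by $p-\Delta F_0$, where

$$\Delta F_0=-\frac1\eta\ln\frac{1-u+ue^{-\eta(c+1)}}{1-u+ue^{-\eta c}}=u-\eta\Big(c+\frac12\Big)u(1-u)+O(\eta^2).$$

A similar expansion gives $p=u+O(\eta^2)$, and both are uniform in $u$. The excess per step is thus at most $(1+2c)\eta/8+O(\eta^2)$.

*Lower bound.* Let the observations be a stationary symmetric Markov chain that flips with probability $q=1/(2c+2)$. Put $h_t=c\,\mathbf 1\{b_t\ne x_t\}$, and let $\ell_t$ be the loss at time $t$. Checking the four cases shows that, for $t\ge2$,

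$$E[\ell_t+h_t\mid x^{t-1},b^t]\ge\tfrac12+h_{t-1},$$

with equality unless $b_{t-1}=x_{t-1}\ne b_t$. Hence every strategy has expected loss at least $n/2-O(1)$. A strategy that switches only to the latest observation has expected loss $n/2+O(1)$.

Divide time into $J$ blocks of length $T$. Index the experts by $\xi\in\{0,1\}^J$, with uniform weights. At the start of block $j$, expert $\xi$ plays the latest observation. It keeps this action until the latest observation equals $\xi_j$, and then plays $\xi_j$ for the rest of the block. Every expert thus has expected loss $n/2+O(1)$.

Charge any switch at a block boundary to the preceding block. The loss in block $j$ then depends on $\xi$ only through $\xi_j$. Let $\Delta_j$ be its value for $\xi_j=1$ minus its value for $\xi_j=0$. The mix loss equals the average expert loss minus

$$\frac1\eta\sum_j\ln\cosh(\eta\Delta_j/2).$$

Apply (2), let $J\to\infty$, and then let $\eta\to0$. For an interior block $j$, this gives

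$$\liminf_{\eta\to0}\frac{\delta(\eta)}{\eta}\ge\frac{E\Delta_j^2}{8T}.$$

Finally, $\Delta_j$ differs from the sum of $1-2x_t$ over the block by at most a constant plus the length of the initial run, which has bounded second moment. Hence, as $T\to\infty$,

$$\frac{E\Delta_j^2}{T}\to1+2\sum_{i\ge1}(1-2q)^i=1+2c .$$

This proves (24).
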